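\documentclass[onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ZB}{Z_{\mathrm{Bethe}}}
\newcommand{\done}{\hfill{\small$\blacksquare$}}

\title{Generalized Belief Propagation Lies Between\\ the Bethe Approximation and the Partition Function\\ of Attractive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized belief propagation (GBP) costs more than belief propagation (BP), and it is used because experiments find it more accurate. For attractive binary models, Ruozzi proved that the Bethe estimate behind BP never exceeds the partition function $Z$. For GBP, such a bound was known only in special cases, such as grids of restricted size.

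We prove that $\ZB\le Z_{\mathrm{GBP}}\le Z$, where the two estimates are the optimal values of the corresponding variational problems. This holds for every attractive binary pairwise model, on any graph, at any temperature and with arbitrary external fields. The outer regions may have any size. We require that they communicate through edges and nodes, and that the region graph be non-singular. The first inequality is strict as soon as a region contains a cycle of nonzero couplings. In particular, every GBP fixed point gives a lower bound on $Z$, which settles the problem for two-dimensional grids left open by Chan et al. On planar graphs, each bounded face added as a region can only reduce the error. Examples show that the lower bound can fail for singular region graphs, and for regions that exchange beliefs on three variables.
\end{abstract}

\section{Introduction}
Computing the marginals and the partition function $Z$ of a graphical model is a basic task in coding, statistical physics and machine learning. Belief propagation (BP) solves it exactly on trees. On other graphs, the fixed points of BP are stationary points of the Bethe free energy, and they may be inaccurate when there are many short cycles.

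Generalized belief propagation (GBP) \cite{YFW} addresses this by passing messages between larger regions. Its free energy goes back to Kikuchi \cite{Kik}. The gain is often large, for example in estimating the capacity of two-dimensional constraints \cite{SM} or the critical points of lattice models \cite{Vot}. The cost is also higher. Haddadpour, Jafari Siavoshani and Noshad \cite{HJN} reduce it by randomizing the updates, and they seek rules for choosing regions that are both cheap and accurate. Their guarantees measure the distance to a GBP fixed point. For the quality of that fixed point they rely on experiments, as does most work on the choice of regions \cite{Wel,WMT,GW}.

For BP, one guarantee needs neither weak interactions nor large girth. Sudderth, Wainwright and Willsky \cite{SWW} conjectured that the Bethe estimate of an attractive binary model is at most $Z$. Ruozzi \cite{Ruo} proved this using graph covers, and Weller and Jebara \cite{WJ} gave a second proof by clamping variables.

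Much less is known for GBP. Chan, Jafari Siavoshani, Jaggi, Kashyap and Vontobel \cite{Chan} proved the lower bound for two-dimensional Ising models of restricted grid size, and left general grids open. Two symmetric cases can be approached by classical means. On the homogeneous infinite square lattice, the plaquette approximation agrees with the variational method of Kramers and Wannier \cite{KW,Kik}. Without external fields, its spin-symmetric solutions correspond to BP on the dual lattice \cite{LMRR}. Neither reduction covers a general model with fields.

In this paper we prove
\[
\ZB\;\le\; Z_{\mathrm{GBP}}\;\le\; Z
\]
for all attractive binary pairwise models and all non-singular region graphs whose inner regions are edges and nodes. This class contains the plaquettes of a grid, the bounded faces of a planar graph, the non-singular loop region graphs of \cite{WMT,GW} on arbitrary graphs, and tree-structured expectation propagation \cite{MQ}. To our knowledge, it is the first proof that GBP improves on BP for a general class of models at every temperature. It also gives a rule for choosing regions: as long as the region graph stays non-singular, adding a region can only improve the best bound given by positively correlated beliefs.

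The proof gives each region its own copy of the variables and then identifies the copies one pair at a time. Working one variable at a time in a dual variational formula is an idea from Gurvits's capacity method, which Straszak and Vishnoi \cite{SV} applied to the Bethe approximation. Our main new step, Lemma~\ref{lem:merge}, shows that two copies are cheaper to identify when they already have a common neighbour. The entropy saved is the mutual information of the shared edge, which is exactly what the Kikuchi entropy requires. To treat negatively correlated beliefs we use the attractive double cover of \cite{RJ} and Ginibre's duplicate variables \cite{Gin}.

Section~\ref{sec:problem} gives the definitions. Section~\ref{sec:main} states the lower bound and compares GBP with BP. Section~\ref{sec:examples} lists region graphs to which the results apply and shows what fails without the hypotheses. The two theorems are proved in the Appendix.

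\section{Problem Statement}\label{sec:problem}

\subsection{Notation}
Logarithms are natural. We write $H$ for entropy, $h$ for the binary entropy function and $D(\cdot\|\cdot)$ for relative entropy. Let $\mu$ be a distribution on $\{0,1\}^W$. Its marginal on $A\subseteq W$ is $\mu_A$, its means are $m_v(\mu)$, and its covariances are $c_{uv}(\mu)$. Its total correlation is
\[
T(\mu)\triangleq\sum_{v\in W}h(m_v(\mu))-H(\mu)\ge0 .
\]
Once the means $m_u,m_v$ are fixed, a distribution on the pair $e=uv$ is an affine function of its covariance $c$. The possible values of $c$ form a closed interval that contains $0$ and has right endpoint $\bar c_e\triangleq\min(m_u,m_v)-m_um_v$. Let $I_e(c)$ be the mutual information of the pair. It is continuous and convex, and it vanishes only at $0$. Hence it is nondecreasing on $[0,\bar c_e]$.

A function $\theta:\{0,1\}^W\to\mathbb{R}$ is \emph{supermodular} if $\theta(x\vee y)+\theta(x\wedge y)\ge\theta(x)+\theta(y)$ for all $x,y$. In that case $e^\theta$ is \emph{log-supermodular}. We write $\mu\succeq\nu$ if $\Ex_\mu\theta\ge\Ex_\nu\theta$ for every supermodular $\theta$. This relation is transitive and passes to marginals. The functions $\pm x_v$, $x_ux_v$ and $\mathbf 1[x_u=x_v]$ are supermodular. So if $\mu\succeq\nu$, then the means agree, $c_{uv}(\mu)\ge c_{uv}(\nu)$ for all pairs, and two variables that are almost surely equal under $\nu$ remain so under $\mu$.

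We use two standard facts.
\begin{itemize}
\item[(F1)] For a real function $\theta$ on a finite set, $\log\sum_x e^{\theta(x)}=\max_\mu\,[\Ex_\mu\theta+H(\mu)]$.
\item[(F2)] Summing a log-supermodular function over some of its variables gives a log-supermodular function \cite{AD,KR}.
\end{itemize}

\subsection{Graphical Model}
Let $G=(V,E)$ be a finite simple graph. We consider
\begin{equation}\label{eq:model}
p(x)=\frac1Z\exp\Big(\sum_{v\in V}a_vx_v+\sum_{e=uv\in E}J_ex_ux_v\Big),\qquad x\in\{0,1\}^V .
\end{equation}
The model is \emph{attractive} if $J_e\ge0$ for all $e$. The fields $a_v$ are arbitrary real numbers.

\subsection{Region Graph}
Let $\R$ be a finite family of subgraphs $R=(V_R,E_R)$ of $G$, called \emph{outer regions}. Repetitions are allowed. The \emph{inner regions} are the edges and nodes of $G$. An outer region is a parent of its edges and of its isolated nodes, and an edge is a parent of its endpoints. These are structured region graphs in the sense of \cite{WMT}. Any pair of variables can be made an inner region by adding an edge with $J_e=0$.

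Let $n_e$ and $n_v$ be the numbers of outer regions containing $e$ and $v$. The counting numbers are
\[
\kappa_R=1,\qquad \kappa_e=1-n_e,\qquad \kappa_v=1-n_v-\sum_{e\ni v}\kappa_e .
\]

\begin{definition}\label{def:ns}
The family $\R$ is \emph{non-singular} if it has an ordering $R_1,\dots,R_k$ in which $E_{R_i}\cap(E_{R_1}\cup\dots\cup E_{R_{i-1}})$ contains no cycle, for every $i$.
\end{definition}

When all outer regions are cycles, this says that each cycle has an edge lying in no earlier one. That is the non-singularity criterion for loop region graphs in \cite{WMT,GW}, where it serves to make GBP exact when all potentials are constant.

\subsection{The GBP Estimate}
\emph{Beliefs} are distributions $b=(b_R,b_e,b_v)$, one for each region, such that the belief of each child is a marginal of the belief of each of its parents. They need not come from a distribution on $\{0,1\}^V$. Write $m_v$ for the mean of $b_v$ and $c_e$ for the covariance of $b_e$. We call $b$ \emph{positively correlated} if $c_e\ge0$ for all $e\in E$.

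The region-based entropy is the sum of the entropies of the beliefs, weighted by the counting numbers. Substituting the counting numbers gives
\begin{equation}\label{eq:entropy}
H_\R(b)=\sum_{v\in V}h(m_v)-\sum_{R\in\R}T(b_R)+\sum_{e\in E}(n_e-1)I_e(c_e).
\end{equation}
The negative of the region-based free energy is
\[
L_\R(b)\triangleq U(m,c)+H_\R(b),\qquad
U(m,c)\triangleq\sum_va_vm_v+\sum_{e=uv}J_e(m_um_v+c_e).
\]
A fixed point of the parent-to-child GBP algorithm yields beliefs $b$ that are stationary for $L_\R$, and it estimates $Z$ by $e^{L_\R(b)}$ \cite{YFW}. Define
\[
Z_\R\triangleq\max_b e^{L_\R(b)},\qquad
Z_\R^+\triangleq\max_{b\ \text{positively correlated}}e^{L_\R(b)} .
\]
The first is the quantity called $Z_{\mathrm{GBP}}$ above. The empty family gives the Bethe approximation: $\ZB=Z_\varnothing$, with objective
\[
B(m,c)\triangleq U(m,c)+\sum_vh(m_v)-\sum_eI_e(c_e).
\]

\begin{remark}\label{rem:positive}
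Positively correlated beliefs are the ones that the algorithm naturally produces. The update of the message from $R$ to $e$ multiplies potentials and incoming messages, multiplies or divides by functions of one variable, and sums out variables. For an attractive model started from constant messages, (F2) shows that all messages stay log-supermodular. This holds for any schedule and under geometric damping. Every edge belief is then log-supermodular, so $c_e=b_e(0,0)b_e(1,1)-b_e(0,1)b_e(1,0)\ge0$.
\done
\end{remark}

\section{Generalized Belief Propagation as a Lower Bound}\label{sec:main}
Our first theorem replaces any beliefs by a true distribution, with no loss of entropy or correlation.

\begin{theorem}\label{thm:main}
Let $\R$ be non-singular and let $b$ be any beliefs.
\begin{itemize}
\item[i)] There is a distribution $\mu$ on $\{0,1\}^V$ such that
\[
m_v(\mu)=m_v\ \ (v\in V),\qquad c_e(\mu)\ge\max(c_e,0)\ \ (e\in E),\qquad H(\mu)\ge H_\R(b).
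\]
\item[ii)] If $b$ is positively correlated, $\mu$ can be chosen so that also $\mu_{V_R}\succeq b_R$ for all $R\in\R$.
\item[iii)] For every attractive model, $0\le D(\mu\|p)\le\log Z-L_\R(b)$. In particular,
\[
Z_\R\le Z .
\]
\end{itemize}
\end{theorem}

The beliefs need not be a fixed point. Part (iii) also says that the node beliefs are the exact marginals of a distribution whose divergence from $p$ is at most the error in the estimate of $\log Z$.

\begin{corollary}\label{cor:planar}
Let $G$ be cellularly embedded in a connected closed surface, with each face bounded by a cycle. If $\R$ is a set of faces that omits at least one face, then $Z_\R\le Z$ for every attractive model. This applies to the bounded faces of any $2$-connected plane graph, and so to the $2\times2$ plaquettes of a grid of any size.
\end{corollary}
\begin{proof}
Order the faces by decreasing distance, in the dual graph, from an omitted face. Each face in $\R$ shares an edge with a strictly closer face. That edge borders no third face, so it lies in no earlier one. Hence $\R$ is non-singular.
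\end{proof}

The plaquettes of a grid with periodic boundary conditions form a singular family. The bound still holds for them.

\begin{corollary}\label{cor:torus}
In Corollary~\ref{cor:planar}, suppose that the surface is orientable of genus at least one. Then $Z_\R\le Z$ also when $\R$ consists of all the faces.
\end{corollary}
\begin{proof}
The fundamental group of the surface maps onto $\mathbb Z$, so there is a connected $M$-fold covering surface for every $M$. Lift the graph, the model, the faces and the beliefs to it. This multiplies $L_\R(b)$ by $M$. By \eqref{eq:entropy}, deleting one lifted face from the family lowers the objective by at most $|E|\log2$. Corollary~\ref{cor:planar} gives
\[
M L_\R(b)-|E|\log 2\le\log Z_M,
\]
where $Z_M$ is the partition function of the lifted model. Ruozzi \cite{Ruo} proved that $Z_M\le Z^M$ for every $M$-fold cover of a log-supermodular binary model. Divide by $M$ and let $M\to\infty$.
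\end{proof}

\begin{corollary}\label{cor:higher}
Let $\R$ be non-singular. Multiply an attractive model by factors $e^{\theta_R(x_{V_R})}$, $R\in\R$, with arbitrary supermodular $\theta_R$, and let $Z'$ be the new partition function. Then all positively correlated beliefs satisfy
\[
L_\R(b)+\sum_R\Ex_{b_R}\theta_R\le\log Z' .
\]
\end{corollary}
\begin{proof}
Apply (F1) to the distribution in Theorem~\ref{thm:main}(ii).
\end{proof}

Remark~\ref{rem:positive} applies to these models too. When $E=\varnothing$, Corollary~\ref{cor:higher} is Ruozzi's Bethe bound for factors of any arity.

\begin{remark}
The bound $Z_\R\le Z$ extends to hard constraints. Suppose an edge potential $\psi\ge0$ satisfies $\psi_{00}\psi_{11}\ge\psi_{01}\psi_{10}$. Replace its diagonal zeros by $\epsilon$ and its other zeros by $\epsilon^3$. For small $\epsilon$ the result is attractive, and we let $\epsilon\to0$ with $b$ fixed. On a bipartite graph, complementing the variables on one side turns repulsive potentials into attractive ones. So plaquette GBP never overestimates the number of arrays of a given size that satisfy the two-dimensional $(1,\infty)$ run-length constraint.
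\done
\end{remark}

\subsection{The Accuracy of GBP vs. BP}
The next theorem compares different region graphs. It does not assume non-singularity.

\begin{theorem}\label{thm:compare}
For every attractive model and every family $\R$, the following hold.
\begin{itemize}
\item[i)] $\ZB\le Z_\R^+\le Z_\R$. The first inequality is strict if some outer region contains a cycle on which every $J_e$ is positive.
\item[ii)] $Z_\R^+$ does not decrease when an outer region is added. It also does not decrease when two outer regions whose common edges contain no cycle are replaced by their union.
\item[iii)] If all outer regions are cycles and $n_e\le2$ for all $e$, then $Z_\R=Z_\R^+$.
\end{itemize}
\end{theorem}

The two theorems together give the following.

\begin{corollary}\label{cor:sandwich}
For an attractive model and a non-singular family $\R$, we have $\ZB\le Z_\R\le Z$. If $\R\subseteq\R'$ are sets of bounded faces of a $2$-connected plane graph, then
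\[
\ZB\le Z_\R\le Z_{\R'}\le Z .
\]
\end{corollary}

\subsection{A Low-Complexity Bound}
Part of the improvement can be certified without running GBP. Call $(m,c)$ \emph{admissible} if $m\in[0,1]^V$ and $0\le c_e\le\bar c_e$ for all $e$. Every BP fixed point of an attractive model gives an admissible pair with $0<m_v<1$. For such pairs put $s_v=\sqrt{m_v(1-m_v)}$ and $\rho_{uv}=c_{uv}/(s_us_v)$. For an edge $e=uv$ of a cycle $C$, define
\[
\gamma_{C,e}\triangleq I_e\Big(\min\Big\{c_e,\ s_us_v\prod_{f\in E_C\setminus\{e\}}\rho_f\Big\}\Big).
\]

\begin{corollary}\label{cor:cheap}
Let $\R$ be a non-singular family of cycles, and choose an edge $e_C$ in each $C\in\R$. For an attractive model and any admissible $(m,c)$ with $0<m_v<1$,
\[
B(m,c)+\sum_{C\in\R}\gamma_{C,e_C}\le\log Z_\R\le\log Z .
\]
\end{corollary}

The correction takes a number of operations linear in the total length of the cycles. The proof is in the Appendix.

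\section{Examples}\label{sec:examples}

\subsection{Non-Singular Region Graphs}
\begin{example}
Fix a spanning tree of a connected graph $G$. The fundamental cycles of the other edges form a non-singular family, because they share only tree edges. The same holds if each outer region consists of the whole tree and one further edge. In that case \eqref{eq:entropy} is the entropy used by tree-structured expectation propagation \cite{MQ,WMT}.
\done
\end{example}

\begin{example}
Tile a planar grid by square blocks of any size, with adjacent blocks sharing a side. In row-by-row order, the edges that a block shares with earlier blocks form a path, so the family is non-singular. Merging adjacent rectangles along a common side is allowed by Theorem~\ref{thm:compare}(ii). Repeated merging gives a nondecreasing sequence of lower bounds $Z_\R^+$.
\done
\end{example}

\subsection{Examples Where the Bound Fails}
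\begin{example}[Too many cycles]\label{ex:singular}
Let $G$ be connected and let $\R$ be a family of cycles. Give each edge weight $1$ if its endpoints agree and weight $\epsilon$ otherwise. Then $Z\to2$ as $\epsilon\to0$. Let every belief be uniform on the two constant configurations. By \eqref{eq:entropy},
\[
Z_\R\ge2^{|V|-|E|+|\R|}.
\]
So the bound fails whenever $|\R|>|E|-|V|+1$. In particular, Corollary~\ref{cor:torus} is false on the sphere. With all plaquettes of the $n\times n\times n$ grid, the limiting ratio $Z_\R/Z$ is at least $2^{(n-1)^3}$.
\done
\end{example}

\begin{example}[Inner regions with three variables]\label{ex:three}
Take spins $\sigma_0,\dots,\sigma_5\in\{\pm1\}$ and the clusters $0134$, $0234$, $1234$, $1235$, $1245$. Each cluster after the first meets the earlier ones in one triple, or in two triples with a common pair. So every overlap has a junction tree, which is the natural analogue of Definition~\ref{def:ns}. The Kikuchi entropy is
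\begin{align*}
&(H_{0134}+H_{0234}-H_{034})+(H_{1234}-H_{134}-H_{234}+H_{34})\\
&\qquad+(H_{1235}-H_{123})+(H_{1245}-H_{124}-H_{125}+H_{12}).
\end{align*}
Fix $0<\rho<1$ and put $q(\sigma_0,\sigma_3,\sigma_4)=\frac18(1+\rho\sigma_0\sigma_3)(1+\rho\sigma_0\sigma_4)$. Consider the attractive pairwise weight
\[
q(\sigma_0,\sigma_3,\sigma_4)\,\mathbf 1[\sigma_1=\sigma_0]\,\mathbf 1[\sigma_2=\sigma_0]\,\mathbf 1[\sigma_5=\sigma_3]\,e^{\epsilon\sigma_4\sigma_5}.
\]
It has $\log Z=\log(\cosh\epsilon+\rho^2\sinh\epsilon)=\epsilon\rho^2+O(\epsilon^2)$.

Let $b_{0134}$ and $b_{0234}$ extend $q$ by $\sigma_1=\sigma_0$ and by $\sigma_2=\sigma_0$. Let $b_{1234}$ match their marginals, with $\sigma_1,\sigma_2$ independent given $\sigma_3,\sigma_4$. Let $b_{1235}$ extend $b_{123}$ by $\sigma_5=\sigma_3$. Let $b_{1245}$ match $b_{124}$ and $b_{125}$, with $\sigma_4,\sigma_5$ independent given $\sigma_1,\sigma_2$. The first bracket in the entropy equals $H(q)$ and the others vanish. So the estimate of $\log Z$ is $\epsilon\,\Ex_b[\sigma_4\sigma_5]$.

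Let $\pi\in(0,1)$ be the probability that $\sigma_1=\sigma_2$ under $b_{1234}$. This belief is invariant under exchanging $1$ and $2$, exchanging $3$ and $4$, and reversing all spins. Also $\Ex_b[\sigma_1\sigma_3]=\rho$. It follows that
\[
\Ex_b[\sigma_3\mid\sigma_1,\sigma_2]=\Ex_b[\sigma_4\mid\sigma_1,\sigma_2]=\frac{\rho}{\pi}\cdot\frac{\sigma_1+\sigma_2}{2}.
\]
Hence $\Ex_b[\sigma_4\sigma_5]=\rho^2/\pi>\rho^2$, and the estimate exceeds $\log Z$ for small $\epsilon>0$. This persists if violations of the three equalities receive a small positive weight.
\done
\end{example}

Our results concern binary variables and free energies. They do not show that the message updates converge, or that each marginal is more accurate than under BP. We also do not know whether the lower bound holds for larger overlapping windows on the planar grid, or exactly which singular families satisfy it.

\appendices
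\section{Proofs}
We first show how to identify two variables, and then how to glue distributions along a forest. Both theorems follow from the gluing lemma.

\begin{lemma}\label{lem:dual}
Let $\Theta$ be a convex cone of real functions on a finite set $\Omega$, with $0\in\Theta$. Suppose that $\log\sum_\Omega e^\theta\ge\alpha$ for all $\theta\in\Theta$. Then some distribution $\mu$ on $\Omega$ has $H(\mu)\ge\alpha$ and $\Ex_\mu\theta\ge0$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
The function $H(\mu)+\Ex_\mu\theta$ is continuous, concave in $\mu$ and affine in $\theta$, and $\mu$ ranges over a compact convex set. The minimax theorem \cite{Sion} and (F1) give
\[
\max_\mu\inf_{\theta\in\Theta}[H(\mu)+\Ex_\mu\theta]=\inf_{\theta\in\Theta}\log\sum_\Omega e^\theta\ge\alpha .
\]
Since $\Theta$ is a cone, the inner infimum is $H(\mu)$ if all $\Ex_\mu\theta\ge0$, and it is $-\infty$ otherwise.
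\end{proof}

\begin{lemma}[Identifying two variables]\label{lem:merge}
Let $\nu$ be a distribution on $\{0,1\}^W$ with means $m$, and let $u,v,w\in W$ be distinct. Suppose that $m_v=m_w$ and $\min\{c_{uv}(\nu),c_{uw}(\nu)\}\ge c\ge0$. Then there is $\nu'\succeq\nu$, supported on $\Omega=\{x:x_v=x_w\}$, with
\[
H(\nu')\ge H(\nu)-h(m_v)+I_{uv}(c).
\]
\end{lemma}
\begin{proof}
By symmetry assume $c_{uv}(\nu)\ge c_{uw}(\nu)$. Let $X\sim\nu$, let $\theta$ be supermodular, and put
\[
\varphi(x_u,x_v,x_w)=\log\sum_{x_{W\setminus\{u,v,w\}}}e^{\theta(x)} .
\]
By (F2), $\varphi$ is supermodular. Applying (F1) conditionally on the three variables gives
\begin{equation}\label{eq:m1}
\Ex_\nu\theta+H(\nu)\le\Ex\,\varphi(X_u,X_v,X_w)+H(X_u,X_v,X_w).
\end{equation}

The function $\Delta(s,t)=\varphi(s,t,1)-\varphi(s,t,0)$ is nondecreasing in both arguments. Therefore
\[
\varphi(X_u,X_v,X_v)-\varphi(X_u,X_v,X_w)=(X_v-X_w)\Delta(X_u,X_v)\ge(X_v-X_w)\Delta(X_u,0).
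\]
Indeed, there is equality when $X_v=0$, and $X_v-X_w\ge0$ when $X_v=1$. Since $m_v=m_w$, the right side has expectation
\[
\big(\Delta(1,0)-\Delta(0,0)\big)\big(c_{uv}(\nu)-c_{uw}(\nu)\big)\ge0 .
\]
Hence
\begin{equation}\label{eq:m2}
\Ex\,\varphi(X_u,X_v,X_w)\le\Ex\,\varphi(X_u,X_v,X_v).
\end{equation}

The functions $I_{uw}$ and $I_{uv}$ coincide, and $c_{uw}(\nu)\ge c\ge0$. So
\begin{equation}\label{eq:m3}
H(X_u,X_v,X_w)\le H(X_u,X_v)+H(X_w\mid X_u)\le H(X_u,X_v)+h(m_v)-I_{uv}(c).
\end{equation}
Finally, (F1) gives
\begin{equation}\label{eq:m4}
\Ex\,\varphi(X_u,X_v,X_v)+H(X_u,X_v)\le\log\sum_{s,t}e^{\varphi(s,t,t)}=\log\sum_\Omega e^\theta .
\end{equation}
Combining \eqref{eq:m1}--\eqref{eq:m4}, we obtain
\[
\log\sum_\Omega e^{\theta-\Ex_\nu\theta}\ge H(\nu)-h(m_v)+I_{uv}(c).
\]
Now apply Lemma~\ref{lem:dual} to the cone of restrictions to $\Omega$ of the functions $\theta-\Ex_\nu\theta$ with $\theta$ supermodular.
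\end{proof}

The lemma also applies without a node $u$, and the entropy loss is then at most $h(m_v)$. To see this, append a variable $x_u$ that is identically zero and take $c=0$.

\begin{lemma}[Gluing along a forest]\label{lem:glue}
Let $\mu_1,\mu_2$ be distributions on $\{0,1\}^{W_1}$ and $\{0,1\}^{W_2}$ with the same means on $S=W_1\cap W_2$. Let $F$ be a forest on $S$, and suppose $0\le c_e\le\min\{c_e(\mu_1),c_e(\mu_2)\}$ for each edge $e\in F$. Then there is a distribution $\mu$ on $\{0,1\}^{W_1\cup W_2}$ with $\mu_{W_1}\succeq\mu_1$, $\mu_{W_2}\succeq\mu_2$ and
\[
T(\mu)\le T(\mu_1)+T(\mu_2)-\sum_{e\in F}I_e(c_e).
\]
\end{lemma}
\begin{proof}
Start with $\mu_1\otimes\mu_2$ on the disjoint union of $W_1$ and $W_2$. Each $v\in S$ has two copies $v_1,v_2$. Root every component of $F$, including isolated nodes, and process $S$ with parents before children. We maintain a distribution $\nu\succeq\mu_1\otimes\mu_2$ under which the two copies of each processed node are equal.

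If $v$ is a root, identify $v_1$ and $v_2$ at an entropy loss of at most $h(m_v)$. Otherwise let $u$ be its parent. Since $x_{u_1}=x_{u_2}$ almost surely,
\[
c_{u_1v_1}(\nu)\ge c_{uv},\qquad c_{u_1v_2}(\nu)=c_{u_2v_2}(\nu)\ge c_{uv}.
\]
Lemma~\ref{lem:merge}, applied to $u_1,v_1,v_2$, identifies the copies at a loss of at most $h(m_v)-I_{uv}(c_{uv})$. Earlier equalities survive because $\succeq$ preserves them.

The final $\nu$ can be viewed as a distribution $\mu$ on $\{0,1\}^{W_1\cup W_2}$. It satisfies $\mu_{W_i}\succeq\mu_i$ and
\[
H(\mu)\ge H(\mu_1)+H(\mu_2)-\sum_{v\in S}h(m_v)+\sum_{e\in F}I_e(c_e).
\]
This is the stated bound on $T(\mu)$.
\end{proof}

Given an admissible pair $(m,c)$ and a subgraph $R$, call a distribution on $\{0,1\}^{V_R}$ \emph{feasible for $R$} if it has means $m_v$ and has covariance at least $c_e$ on every $e\in E_R$.

\begin{lemma}\label{lem:iterate}
Let $\R$ be non-singular, let $(m,c)$ be admissible, and let $\nu_R$ be feasible for each $R\in\R$. Then there is $\mu$, feasible for $G$, with $\mu_{V_R}\succeq\nu_R$ for all $R$ and
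\begin{equation}\label{eq:iterate}
T(\mu)\le\sum_{R}T(\nu_R)-\sum_e(n_e-1)I_e(c_e).
\end{equation}
\end{lemma}
\begin{proof}
Take the ordering of Definition~\ref{def:ns}. Append every edge $e$ as a further outer region, carrying the distribution with means $m$ and covariance $c_e$. Then append every node. The ordering remains valid, the right side of \eqref{eq:iterate} is unchanged, and the regions now cover $G$.

Glue the distributions in this order by Lemma~\ref{lem:glue}. At step $i$ use the forest $F_i=E_{R_i}\cap\bigcup_{j<i}E_{R_j}$. The hypotheses hold because means never change and covariances never decrease. Each edge lies in $F_i$ for all but the first of the regions $R_i$ containing it. Summing the bounds gives \eqref{eq:iterate}, and transitivity gives $\mu_{V_R}\succeq\nu_R$.
\end{proof}

For general beliefs $b$, let $N=\{e:c_e<0\}$. Define a double cover $\tilde G$ with nodes $v^+,v^-$ for $v\in V$. An edge $uv\notin N$ lifts to $u^+v^+$ and $u^-v^-$. An edge $uv\in N$ lifts to $u^+v^-$ and $u^-v^+$. Put
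\[
\tilde m_{v^+}=m_v,\qquad\tilde m_{v^-}=1-m_v,\qquad \tilde c_{\tilde e}=|c_e|\quad\text{for each lift $\tilde e$ of $e$}.
\]
The pair distribution with these parameters on $\tilde e$ is $b_e$ with the variables marked ``$-$'' complemented. So $(\tilde m,\tilde c)$ is admissible and $I_{\tilde e}(\tilde c_{\tilde e})=I_e(c_e)$. Let $\tilde R$ be the full preimage of $R$.

\begin{lemma}\label{lem:cover}
For each $R\in\R$ there is a distribution $\nu$, feasible for $\tilde R$ with respect to $(\tilde m,\tilde c)$, with $T(\nu)\le2T(b_R)$.
\end{lemma}
\begin{proof}
Write a configuration $y$ of $\tilde R$ as $(x,x')$, where $x_v=y_{v^+}$ and $x'_v=1-y_{v^-}$. Put $\xi=x-m$ and $\xi'=x'-m$. All sums below are over the nodes and edges $e=uv$ of $R$. Consider the cone of functions
\begin{align*}
\theta={}&\sum_v(\lambda_v\xi_v+\lambda_v'\xi_v')
+\sum_{e\notin N}\big[K_e(\xi_u\xi_v-c_e)+K_e'(\xi_u'\xi_v'-c_e)\big]\\
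&-\sum_{e\in N}\big[K_e(\xi_u\xi_v'-c_e)+K_e'(\xi_u'\xi_v-c_e)\big],
\end{align*}
with $\lambda,\lambda'$ real and $K,K'\ge0$. A distribution is feasible for $\tilde R$ exactly when all these functions have nonnegative expectation. By Lemma~\ref{lem:dual}, it suffices to show that $\log\sum e^\theta\ge2H(b_R)$.

The left side is convex in the parameters. Exchanging $x$ and $x'$ shows that it is invariant under exchanging $(\lambda,K)$ and $(\lambda',K')$. Averaging the two cannot increase it, so we may assume $\lambda=\lambda'$ and $K=K'$.

Let $\varepsilon_e=-1$ for $e\in N$ and $\varepsilon_e=1$ otherwise. Define
\[
\vartheta(x)=\sum_v\lambda_v\xi_v+\sum_e\varepsilon_eK_e(\xi_u\xi_v-c_e).
\]
Then $\Ex_{b_R}\vartheta=0$, so (F1) gives $\log\sum_xe^{\vartheta(x)}\ge H(b_R)$. In the variables $t=\xi+\xi'$ and $r=\xi-\xi'$,
\[
\theta=A(t)+\frac12\sum_eK_er_ur_v,\qquad
\vartheta(x)+\vartheta(x')=A(t)+\frac12\sum_e\varepsilon_eK_er_ur_v,
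\]
where $A(t)=\sum_v\lambda_vt_v+\sum_e\varepsilon_eK_e(\frac12t_ut_v-2c_e)$.

Fix $t$. This determines the set of nodes where $x$ and $x'$ differ. On that set the $r_v$ range freely over $\{\pm1\}$, and elsewhere $r_v=0$. So every monomial in $r$ has a nonnegative sum over these choices. Expanding the exponentials in power series gives
\[
\sum_r\exp\Big(\frac12\sum_eK_er_ur_v\Big)\ge\sum_r\exp\Big(\frac12\sum_e\varepsilon_eK_er_ur_v\Big).
\]
Multiply by $e^{A(t)}$ and sum over $t$. We get $\sum e^\theta\ge(\sum e^\vartheta)^2\ge e^{2H(b_R)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $b$ is positively correlated, apply Lemma~\ref{lem:iterate} with $\nu_R=b_R$. By \eqref{eq:entropy}, this proves parts (i) and (ii) for such $b$.

For general $b$, note that the preimage of a forest in $\tilde G$ is a forest. So the family $(\tilde R)_{R\in\R}$ is non-singular. Each lift of $e$ lies in $n_e$ of its members. Lemmas~\ref{lem:iterate} and~\ref{lem:cover} give a distribution $\tilde\mu$, feasible for $\tilde G$, with
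\[
T(\tilde\mu)\le2\sum_RT(b_R)-2\sum_e(n_e-1)I_e(c_e).
\]
Equivalently, $H(\tilde\mu)\ge2H_\R(b)$.

Let $Y\sim\tilde\mu$, and put $X_v=Y_{v^+}$ and $X'_v=1-Y_{v^-}$. Both $X$ and $X'$ have means $m$ and covariance at least $c_e$ on each $e\notin N$. Since $H(X)+H(X')\ge H(\tilde\mu)$, one of them has entropy at least $H_\R(b)$. Start from its law. For each $e\in N$ in turn, glue on the product distribution on the endpoints of $e$ with means $m$, using Lemma~\ref{lem:glue} with no forest edges. This makes the covariance on $e$ nonnegative. It preserves the means, and it decreases neither the entropy nor any covariance. Part (i) follows.

For part (iii), $J_e\ge0$ implies that the exponent in \eqref{eq:model} has expectation at least $U(m,c)$ under $\mu$. Thus
\[
0\le D(\mu\|p)\le\log Z-U(m,c)-H(\mu)\le\log Z-L_\R(b).\qedhere
\]
\end{proof}

To compare region graphs, we measure what one region adds to the Bethe entropy. For admissible $(m,c)$ and a subgraph $R$, define
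\[
\tau_R(m,c)\triangleq\min_{\nu\text{ feasible for }R}T(\nu),\qquad
g_R(m,c)\triangleq\sum_{e\in E_R}I_e(c_e)-\tau_R(m,c).
\]
The feasible set is compact. It is nonempty, because $X_v=\mathbf 1[\omega\le m_v]$, with one uniform $\omega\in[0,1]$, has covariances $\bar c_e$. By compactness, $\tau_R$ is lower semicontinuous in $c$.

\begin{lemma}\label{lem:gain}
For admissible $(m,c)$ the following hold.
\begin{itemize}
\item[a)] If $E_R\cap E_S$ contains no cycle, then $g_{R\cup S}\ge g_R+g_S$.
\item[b)] If $S$ is a subgraph of $R$, then $g_R\ge g_S\ge0$.
\item[c)] Raising one coordinate $c_e$ to $c_e'\le\bar c_e$ increases $\tau_R$ by at most $I_e(c_e')-I_e(c_e)$.
\item[d)] If $0<m_v<1$ for all $v$, then $g_C\ge\gamma_{C,e}$ for every cycle $C$ and $e\in E_C$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{lem:glue} to minimizers for $R$ and $S$. A single node or edge has $g=0$, so (b) follows from (a) by adding nodes and edges one at a time.

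For (c), we may assume $e\in E_R$. Glue a minimizer for $R$ to the pair distribution on $e$ with covariance $c_e'$. Use the forest $\{e\}$ and the number $c_e$. The result is feasible for the new constraints, and its total correlation is at most $\tau_R(m,c)+I_e(c_e')-I_e(c_e)$.

For (d), let $e=uv$. Take the Markov chain along the path $C-e$ with means $m$ and edge covariances $c_f$. Its total correlation is $\sum_{f\ne e}I_f(c_f)$. Correlation coefficients multiply along a binary Markov chain, so its covariance on $e$ is $c^*=s_us_v\prod_{f\ne e}\rho_f$. Glue it to the pair distribution on $e$ with covariance $c_e$, using the forest $\{e\}$ and the number $\min(c_e,c^*)$. This gives $\tau_C\le\sum_{f\in E_C}I_f(c_f)-\gamma_{C,e}$.
\end{proof}

\begin{lemma}\label{lem:formula}
For an attractive model and any family $\R$,
\[
\log Z_\R^+=\max_{(m,c)\text{ admissible}}\Psi(m,c),\qquad
\Psi(m,c)\triangleq B(m,c)+\sum_{R\in\R}g_R(m,c).
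\]
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:Psi}
\Psi(m,c)=U(m,c)+\sum_vh(m_v)-\sum_R\tau_R(m,c)+\sum_e(n_e-1)I_e(c_e).
\end{equation}
If $b$ is positively correlated, then $b_R$ is feasible for $R$, so $L_\R(b)\le\Psi(m,c)$.

Conversely, fix $m$. The function $\Psi(m,\cdot)$ is upper semicontinuous on a compact box. Among its maximizers, choose $c$ with the largest $\sum_ec_e$. Let $\nu_R$ attain $\tau_R(m,c)$.

Suppose that $c_e':=c_e(\nu_R)>c_e$ for some $R$ and $e\in E_R$. Raise $c_e$ to $c_e'$, and put $\delta=I_e(c_e')-I_e(c_e)$. Then $\tau_R$ does not increase. By Lemma~\ref{lem:gain}(c), the value of $\tau$ for each of the other $n_e-1$ regions containing $e$ increases by at most $\delta$. The last sum in \eqref{eq:Psi} increases by $(n_e-1)\delta$, and $U$ does not decrease. So the new point is also a maximizer, which contradicts the choice of $c$.

Hence $c_e(\nu_R)=c_e$ whenever $e\in E_R$. The $\nu_R$, together with the edge and node distributions given by $(m,c)$, are therefore positively correlated beliefs $b$. They satisfy $L_\R(b)=\Psi(m,c)$.
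\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
\emph{Part (i).} Replacing a negative $c_e$ by $0$ does not decrease $B$. So $B$ attains its maximum $\log\ZB$ at an admissible pair $(m,c)$. Lemmas~\ref{lem:formula} and~\ref{lem:gain}(b) give $\ZB\le Z_\R^+$, and $Z_\R^+\le Z_\R$ by definition.

Suppose this maximizer had $m_v\in\{0,1\}$. Then $c_e=0$ on all edges at $v$. Moving $m_v$ inward by a small $\epsilon$ would change $B$ by $h(\epsilon)-O(\epsilon)>0$. So $0<m_v<1$ for all $v$. Now $I_e(c)=O(c^2)$ near zero, and $c_e$ maximizes $J_ec-I_e(c)$. Hence $c_e>0$ whenever $J_e>0$. If $R$ contains a cycle $C$ of such edges, Lemma~\ref{lem:gain} gives $g_R\ge g_C\ge\gamma_{C,e}>0$. This proves strictness.

\emph{Part (ii).} By Lemma~\ref{lem:gain}(a) and (b), neither operation decreases $\Psi$ at any point. Apply Lemma~\ref{lem:formula}.

\emph{Part (iii).} Let $b$ be any beliefs. Put $N=\{e:c_e<0\}$ and $c_e^+=\max(c_e,0)$. We claim that every cycle $C\in\R$ satisfies
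\begin{equation}\label{eq:half}
T(b_C)\ge\tau_C(m,c^+)+\frac12\sum_{e\in E_C\cap N}I_e(c_e).
\end{equation}
This is clear if $C$ has no edge in $N$. Otherwise, deleting these edges leaves a union of paths. Take independent Markov chains on them with the given node and edge beliefs. All covariances of this distribution are nonnegative, so it is feasible, and
\[
\tau_C(m,c^+)\le\sum_{e\in E_C\setminus N}I_e(c_e).
\]
Choose $f\in E_C\cap N$ with the smallest $I_f(c_f)$. Let $\pi$ be the Markov chain along $C-f$ with edge marginals $b_e$. Then
\[
T(b_C)=\sum_{e\in E_C\setminus\{f\}}I_e(c_e)+D(b_C\|\pi).
\]
If $|E_C\cap N|\ge2$, then \eqref{eq:half} follows from the choice of $f$ and $D\ge0$.

If $f$ is the only such edge, then $\pi_f$ has the same means as $b_f$ and a nonnegative covariance. Consider the divergence from $b_f$ to the pair distribution with these means and covariance $z$. It is convex in $z$, vanishes at $z=c_f<0$, and equals $I_f(c_f)$ at $z=0$. Hence $D(b_C\|\pi)\ge D(b_f\|\pi_f)\ge I_f(c_f)$, and \eqref{eq:half} holds again.

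Finally, $U(m,c)\le U(m,c^+)$. Substituting \eqref{eq:half} into \eqref{eq:entropy} and using $n_e\le2$ gives
\[
L_\R(b)\le\Psi(m,c^+)+\sum_{e\in N}\Big(n_e-1-\frac{n_e}2\Big)I_e(c_e)\le\log Z_\R^+ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cheap}]
By Lemmas~\ref{lem:gain}(d) and~\ref{lem:formula}, the left side is at most $\Psi(m,c)\le\log Z_\R^+\le\log Z_\R$. Theorem~\ref{thm:main} gives $Z_\R\le Z$.
\end{proof}

\end{document}
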